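# Perfect Sampling in Linear Time and Approximation of the Permanent in Quadratic Time for Very Dense Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix $\gamma>1/2$, and consider $n$ by $n$ 0-1 matrices with at least $\gamma n$ ones in each row and column. For this class, Huber and Law gave a perfect sampler for permutations that takes expected time $O(n^{1.5+0.5/(2\gamma-1)})$ after the matrix is scaled, and they used it to approximate the permanent. We give a perfect sampler for the same class that takes expected time $O(n)$ with no preprocessing. We also approximate the permanent within a factor of $1+\delta$, with probability at least $1-\epsilon$, in expected time $O(n^2+\delta^{-2}\log\epsilon^{-1})$. When $\gamma<1$, the $n^2$ term is necessary even for a factor of 2. Time is counted in unit-cost real arithmetic, and $\gamma$ affects only the constants.

## 1 The Permanent.

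**DEFINITION 1.1.** For a nonnegative $n$ by $n$ matrix $A$, give each permutation $\sigma$ of $[n]=\{1,\dots,n\}$ the weight $\prod_i A(i,\sigma(i))$. The *permanent* $\operatorname{per}(A)$ is the sum of these weights. When it is positive, set

$$\pi(\sigma):=\operatorname{per}(A)^{-1}\prod_{i=1}^n A(i,\sigma(i)).\tag{1.1}$$

**DEFINITION 1.2.** A matrix with entries in $[0,1]$ is *$(\gamma,\theta)$-dense* if each line (row or column) has at least $\gamma n$ entries of size at least $\theta$. Such entries are called *heavy*. A 0-1 matrix that is $(\gamma,1)$-dense is called *$\gamma$-dense*.

Exact evaluation of the permanent is #P-hard [20], so most algorithms approximate it by sampling from $\pi$. Broder [4] and Jerrum and Sinclair [14] did this for $(1/2)$-dense matrices with a Markov chain. Jerrum, Sinclair and Vigoda [15] extended the approach to all nonnegative matrices. Chen, Guo, Vigoda and Yang [5] recently reduced the time for a factor of $1+\delta$ to $O(n^3\delta^{-2}\log^6(n/\delta))$. Their work includes an approximate sampler that takes $O(n^2\log^3n)$ time once suitable weights have been learned. Göbel et al. [9] obtained perfect sampling in expected polynomial time for all 0-1 matrices with nonzero permanent.

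For $\gamma$-dense matrices with $\gamma>1/2$, Huber and Law [13] used acceptance/rejection. After scaling, each exact sample costs $O(n^{1.5+0.5/(2\gamma-1)})$ in expectation. An estimate with failure probability $\epsilon$ costs

$$O\big(n^4\log n+n^{1.5+0.5/(2\gamma-1)}\delta^{-2}\log\epsilon^{-1}\big).\tag{1.2}$$

He [10] lowered the first term to $O(n^2\log(n/\delta))$ and left the second unchanged. He, Qiu and Sun [11] reached quadratic dependence on $n$ when each line has at most a small multiple of $\sqrt n$ zeros. Yi [21] gave a deterministic approximation scheme for every $\gamma>1/2$, with exponents that depend on $\gamma$.

These results leave two questions.

1. Can an exact sample be drawn in time proportional to its length, without reading the whole matrix?
2. Must $\delta^{-2}$ in (1.2) be multiplied by a power of $n$?

We answer both for every fixed $\gamma>1/2$. One unit of time is charged for reading an entry, for an operation on real numbers (including $\ln$ and $\exp$), and for a uniform draw from $[0,1]$ or from a range of integers. The algorithms are given $\gamma$ and $\theta$, and density is a promise on the input.

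**THEOREM 1.1.** *Fix $\gamma\in(1/2,1]$ and $\theta\in(0,1]$. The following hold with constants that depend only on $\gamma$ and $\theta$.*

*(a) For any $(\gamma,\theta)$-dense matrix, a permutation with distribution exactly $\pi$ can be generated in expected time $O(n)$, with no preprocessing.*

*(b) For any $(\gamma,\theta)$-dense $A$, $\delta\in(0,1]$ and $\epsilon\in(0,1/2]$, one can compute a number that is within a factor of $1+\delta$ of $\operatorname{per}(A)$ with probability at least $1-\epsilon$. The running time $T$ satisfies*

$$\mathbb E[T]\le 2T_0,\qquad \mathbb P(T>sT_0)\le 2^{1-s}\ \text{ for all } s>0,\qquad\text{where } T_0=O(n^2+\delta^{-2}\log\epsilon^{-1}).\tag{1.3}$$

*(c) Let $\gamma<1$. An algorithm that approximates the permanent of every $\gamma$-dense 0-1 matrix within a factor of 2 with probability at least $3/4$ reads $\Omega(n^2)$ entries in expectation on some such matrix.*

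The bound in (a) is optimal because the output has length $n$. By (c), the bound in (b) is optimal for all $\delta\ge1/n$ when $\gamma<1$ and $\epsilon\le1/4$ are fixed.

The main tool is a sampler for a single coordinate.

**THEOREM 1.2.** *Fix $\gamma\in(1/2,1]$ and $\theta\in(0,1]$. Given a $(\gamma,\theta)$-dense matrix and a row $i$, a column with exactly the distribution of $\sigma(i)$ under $\pi$ can be generated in expected time $O(1)$.*

Several ingredients come from earlier work. Recursive exact sampling of one coordinate was developed for spin systems by Anand and Jerrum [2]. Bernoulli factories [12, 18] are used for exact local sampling in [6, 7]. Moving an unmatched vertex along an alternating path goes back to [4, 14], and deforming the all-ones matrix into the input appears in [3, 15]. Keeping a sample exact while the problem changes is the principle of the randomness recycler [8]. As in [9], a slow exact method handles a rare branch; here that method is the sampler of [13]. The new step is to write logarithmic derivatives of ratios of minors as contracting recursions that can be simulated without bias.

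Section 2 presents the sampler, and Section 3 proves Theorem 1.2. Section 4 gives the estimate of the permanent, and Section 5 gives the lower bound. A scaling lemma is proved in the appendix.

## 2 The Algorithm.

The sampler starts with the all-ones matrix and a uniform permutation. It installs the rows of $A$ one at a time and repairs the permutation after each one. A repair has two phases and takes constant expected time.

Throughout, set

$$g:=\gamma-\tfrac12,\quad L:=\frac1{g\theta^2},\quad b:=L^{-2},\quad c:=\frac b2,\quad \mu:=\sqrt{1-c},\quad D:=\lfloor gn/5\rfloor.\tag{2.4}$$

We assume that $n$ exceeds a suitable constant, since smaller problems can be solved by enumeration.

Let $H$ be a $(\gamma,\theta)$-dense matrix. For sets of rows $R$ and columns $C$ of equal size, let $Z(R,C)$ be the permanent of the corresponding submatrix. Let $\pi_{R,C}$ be the distribution (1.1) on its perfect matchings. We write $C-j$ for $C\setminus\{j\}$.

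**DEFINITION 2.1.** A *column state* is a pair $S=(R,C)$ with $|C|=|R|+1$ whose *depth* $d:=n-|R|$ is at most $gn/2$. Its *hole distribution* $x_S$ on $C$ and its *ratios* are

$$x_S(j)\propto Z(R,C-j),\qquad \rho_S(j,j'):=\frac{Z(R,C-j)}{Z(R,C-j')}.$$

*Row states* are defined by exchanging rows and columns.

Lemma 3.1 shows that these permanents are positive. Every statement and procedure for one kind of state applies to the other by transposition. A state is stored as a list of its deleted lines. Testing membership in $R$ or $C$, or drawing a uniform element of either, then takes expected time $O(d)$.

**Phase I: choosing a new column.** When row $r$ is installed, its edge $(r,j)$ is removed. This leaves a matching of the state $([n]-r,[n])$ with a hole at column $j$. A new column $j'$ for row $r$ is drawn by Theorem 1.2. That theorem comes from a procedure **Hole**, which draws from $x_S$ in expected time $O(\lambda^d)$ for every fixed $\lambda>1$ (Lemma 3.5).

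**Phase II: moving the hole.** The hole must now be moved from $j$ to $j'$. Let $S=(R,C)$ be a column state of depth $d\le gn/2-1$, and let $j\ne j'$ lie in $C$. The *child* $S':=(R,C-j-j')$ is a row state of depth $d+1$. With $y:=x_{S'}$, define

$$\alpha(k):=\sum_{i\in R}y(i)H(i,k),\qquad \beta:=\sum_{i\in R}y(i)H(i,j)H(i,j').$$

Expansion along a column gives

$$Z(R,C-j)=\sum_{i\in R}H(i,j')Z(R-i,C-j-j'),\qquad \rho_S(j,j')=\frac{\alpha(j')}{\alpha(j)}.\tag{2.5}$$

Consider three distributions on $R$:

$$p(i):=\frac{y(i)H(i,j')}{\alpha(j')},\qquad q(i):=\frac{y(i)H(i,j)}{\alpha(j)},\qquad w(i):=\frac{y(i)H(i,j)H(i,j')}{\beta}.$$

By (2.5), $p$ is the law of the partner of $j'$ under $\pi_{R,C-j}$. Likewise $q$ is the law of the partner of $j$ under $\pi_{R,C-j'}$. Lemma 3.3 shows that there are distributions $p^*$ and $q^*$ with

$$p=cw+(1-c)p^*,\qquad q=cw+(1-c)q^*.\tag{2.6}$$

It also shows that lines 4 and 5 below need only $O(1)$ expected draws from $y$. The matching and its inverse are kept in arrays and edited in place.

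**Move**
*Input:* $S=(R,C)$, $j$, $j'$, $\sigma\sim\pi_{R,C-j}$  *Output:* $\sigma\sim\pi_{R,C-j'}$

```
1) If j = j', return σ
2) If S has depth D, return a fresh draw from π_{R,C−j'} (Lemma 3.4)
3) Let i be the partner of j', and remove (i,j') from σ
4) Flip a coin with probability c·w(i)/p(i) of heads
5) If heads, let i' ← i; else draw i' from q*
6) Let σ ← Move(S', i, i', σ)
7) Add (i',j) to σ and return σ
```

Let $A_r$ agree with $A$ in its first $r$ rows and have ones elsewhere. It is $(\gamma,\theta)$-dense, and its entries can be read without constructing it.

**Generate Sample**
*Input:* $A$  *Output:* $\sigma$

```
1) Let σ be a uniform permutation of [n]
2) For r from 1 to n, using the matrix A_r
3)    Let j ← σ(r), and remove (r,j) from σ
4)    Draw a column j' for row r by Theorem 1.2
5)    Let σ ← Move(([n]−r,[n]), j, j', σ), and add (r,j') to σ
```

Here and below, each call to a subroutine uses fresh randomness, and the decision to make the call precedes it. So the expected cost of a sequence of calls is at most their expected number times a uniform bound on the expected cost of one.

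**THEOREM 2.1.** ***Generate Sample** outputs $\sigma\sim\pi$ in expected time $O(n)$.*

*Proof.* We first show that **Move** is correct, by downward induction on the depth. Lines 1 and 2 are correct by definition. In line 3, $i\sim p$, and given $i$ the remaining matching has law $\pi_{R-i,C-j-j'}$. The probability of finding $i$ and flipping heads is $cw(i)$. Hence heads has probability $c$, and $i'$ has law $cw+(1-c)q^*=q$.

Given $i$ and $i'$, line 6 returns a draw from $\pi_{R-i',C-j-j'}$ by induction. Since $i'\sim q$, line 7 returns a draw from $\pi_{R,C-j'}$.

Now start **Move** at depth 1. Conditional on everything revealed so far, each recursive call receives a matching with the required law. After heads, the next call stops at line 1. So the recursion passes line 1 at depth $d$ with probability at most $(1-c)^{d-1}=\mu^{2d-2}$. Taking $\lambda=1/\mu$ in the bound for **Hole**, the expected time is at most

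$$\sum_{d\ge1}\mu^{2d-2}\,O(\mu^{-d})+\mu^{2D-2}n^{O(1)}=O(1).$$

Finally, suppose that $\sigma$ has distribution (1.1) for $A_{r-1}$. Given $\sigma(r)=j$, the other edges have law $\pi_{[n]-r,[n]-j}$, which does not involve row $r$. Line 4 independently draws the correct column for row $r$ of $A_r$. Line 5 gives the other edges their correct conditional law. So $\sigma$ now has distribution (1.1) for $A_r$. Each of the $n$ rounds takes $O(1)$ expected time. □

Theorem 1.1(a) therefore follows from the lemmas of the next section.

## 3 Sampling the Hole.

We begin with bounds that come from a standard switching argument.

**LEMMA 3.1.** *Let $H$ be $(\gamma,\theta)$-dense.*

*(a) If $|R|=|C|\ge n-gn/2$, then $Z(R,C)>0$, and $Z(R-i,C-j)\le (L/n)Z(R,C)$ for all $i\in R$ and $j\in C$.*

*(b) Every ratio of every state lies in $[1/L,L]$.*

*(c) If $y$ is the hole distribution of a row state, then $\sum_i y(i)H(i,k)H(i,k')\ge b$ for all $k,k'\in[n]$. In particular, $\alpha(k)$ and $\beta$ lie in $[b,1]$.*

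*Proof.* (a) More than half of each line of the submatrix is positive, so Hall's Theorem gives $Z(R,C)>0$.

Let $|R|=n-d$, and let $\sigma$ match $R-i$ with $C-j$. The number of $k\in R-i$ for which both $H(k,j)$ and $H(i,\sigma(k))$ are heavy is at least

$$2(\gamma n-d-1)-(n-d-1)\ge gn.$$

For each such $k$, replace $(k,\sigma(k))$ by $(k,j)$ and $(i,\sigma(k))$. The new matching has at least $\theta^2$ times the weight of $\sigma$, and it determines both $k$ and $\sigma$. Hence $Z(R,C)\ge gn\theta^2Z(R-i,C-j)$.

(b) By (a), each term of the sum in (2.5) is at most $(L/n)Z(R,C-j')$. So $\rho_S(j,j')\le L$, and the lower bound follows by exchanging $j$ and $j'$.

(c) By (b), $y(i)\ge1/(Ln)$. At least $gn$ rows of the state are heavy in both columns. So the sum is at least $g\theta^2/L=b$. □

An *estimator* of a number $z$ is a randomized procedure whose output has mean $z$. It is *bounded by $M$* if its output always lies in $[-M,M]$. A *$z$-coin* shows heads with probability $z$. Products of estimators are always formed from independent runs.

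We use the following theorem of Huber [12]. Given constants $K>1$ and $\eta\in(0,1)$, and a $z$-coin with $Kz\le1-\eta$, a $Kz$-coin can be simulated with at most $9.5K/\eta$ expected flips and constant expected additional work.

**LEMMA 3.2.** *Let $a,M>0$ be known constants. Suppose $z\ge a$ has an estimator bounded by $M$. Then a $(z/M)$-coin and an $(a/(2z))$-coin can each be simulated with $O(1)$ expected runs of the estimator and $O(1)$ expected additional work.*

*Proof.* Run the estimator to get $\hat z$, and show heads with probability $(1-\hat z/M)/2$. This is a coin of probability $(1-z/M)/2$, and twice this number is at most $1-a/M$. Double it by Huber's theorem, then exchange heads and tails. The result is a $(z/M)$-coin.

Apply the same construction to $z-a/2$ to get a coin of probability $z_1=(z-a/2)/(2M)$. Let $z_0=a/(4M)$. Repeatedly choose one of the $z_0$-coin and the $z_1$-coin uniformly and flip it, until heads appears. This takes $4M/z$ rounds in expectation. The last coin flipped is the $z_0$-coin with probability $z_0/(z_0+z_1)=a/(2z)$. □

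**LEMMA 3.3.** *In the setting of Phase II, (2.6) defines probability distributions $p^*$ and $q^*$. Each of the following can be produced with $O(1)$ expected draws from $y$ and $O(1)$ expected additional work:*

*(a) estimators of $1/\alpha(k)$ and of $\rho_S(j,j')$ with values in $[0,2/b]$;*

*(b) a $(cw(i)/p(i))$-coin, for any given $i$ with $p(i)>0$;*

*(c) a draw from $p^*$ or from $q^*$.*

*Proof.* For $i\sim y$, the values $H(i,k)$ and $H(i,j)H(i,j')$ are estimators of $\alpha(k)$ and $\beta$ that lie in $[0,1]$. Lemmas 3.1(c) and 3.2 therefore give coins of probabilities $\alpha(k)$, $b/(2\alpha(k))$ and $b/(2\beta)$. Together with (2.5), this proves (a).

Next,

$$\frac{cw(i)}{p(i)}=H(i,j)\cdot\alpha(j')\cdot\frac b{2\beta}.$$

This is the probability that three available coins all show heads, which proves (b). Since $w$ vanishes wherever $p$ does, it also shows that $cw\le p$.

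To draw from $p$, draw $i\sim y$ and accept it with probability $H(i,j')$. Each trial succeeds with probability at least $b$. To draw from $p^*$, draw from $p$ until the coin in (b) shows tails. Each trial succeeds with probability $1-c$. The argument for $q^*$ is symmetric. □

At large depth we fall back on the Huber–Law sampler.

**LEMMA 3.4.** *Expected time $n^{O(1)}$ suffices to draw exactly from $\pi_{R,C}$ when $|R|=|C|\ge n-gn/2$, and from $x_S$ for any state $S$.*

*Proof.* Append an all-ones row to a column state $S$. In the resulting square matrix, the partner of that row has law $x_S$. So in both cases it suffices to sample from (1.1) for a $(1/2+g/2,\theta)$-dense matrix of order $m=\Theta(n)$.

We use two results of [13].

- By Theorem 2.1 and Lemma 3.2 there, for a matrix $P$ with entries in $[0,1]$ and row sums $r(i)\ge1$, a polynomial time trial accepts with probability $\operatorname{per}(P)/\prod_i(h(r(i))/e)$. Here $h(r)=r+\frac12\ln r+e-1$. An accepted output has distribution (1.1) for $P$.
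- By Lemma 4.3 there, a nonnegative matrix whose line sums differ from 1 by less than $m^{-2}$ has permanent at least $e^{-4}m!/m^m$.

Scale our matrix by Lemma 7.1(a) with $\eta=m^{-2}/2$. The scaled entries are at most $\Lambda_0/m$ for a constant $\Lambda_0$. Multiply by $z=m/\Lambda_0$ to get $P$. Neither step changes (1.1). Now $\operatorname{per}(P)\ge e^{-4}(z/e)^m$, while

$$\prod_i \frac{h(r(i))}e\le (z/e)^m\Big(1+O\Big(\frac{\log m}m\Big)\Big)^m=(z/e)^m\,m^{O(1)}.$$

So the expected number of trials is polynomial. □

Lemma 3.3 turns draws at depth $d+1$ into estimates of ratios at depth $d$. Using it directly as a recursion would branch at every level. We control the branching with the path

$$H_t(i,j):=1-t+tH(i,j),\qquad t\in[0,1].$$

Each $H_t$ is $(\gamma,\theta)$-dense. Write $\rho^t_S$ for its ratios, and let $\Delta^t_S:=\frac{d}{dt}\ln\rho^t_S$. All ratios equal 1 at $t=0$, so

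$$\rho^t_S(j,j')=1+\int_0^t\rho^\tau_S(j,j')\,\Delta^\tau_S(j,j')\,d\tau.\tag{3.7}$$

We need an estimator of $\Delta^\tau_S$. In the next three displays, all permanents and distributions are those of $H_\tau$. For a row state $S'$ with hole distribution $y$, put

$$\psi_{S'}(k):=\frac{\sum_i y(i)(H(i,k)-1)}{\sum_i y(i)H_\tau(i,k)}.$$

As in Lemma 3.3(a), $O(1)$ expected draws from $y$ give an estimator of $\psi_{S'}(k)$ with values in $[-2/b,0]$.

Differentiating the expansion in (2.5) gives

$$\frac d{d\tau}\ln Z(R,C-j)=\psi_{S'}(j')+\sum_ip(i)\,\frac d{d\tau}\ln Z(R-i,C-j-j').$$

Subtract the same identity with $j$ and $j'$ exchanged. By (2.6), $p-q=\mu^2(p^*-q^*)$, and so

$$\Delta^\tau_S(j,j')=\psi_{S'}(j')-\psi_{S'}(j)+\mu^2\,\mathbb E\big[\Delta^\tau_{S'}(i,i')\big],\qquad i\sim p^*,\ i'\sim q^*.\tag{3.8}$$

To end this recursion we also need a crude estimator. For $|R|=|C'|$, differentiating one column at a time gives

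$$\frac d{d\tau}\ln Z(R,C')=\sum_{k\in C'}\psi_{(R,C'-k)}(k).$$

Estimate one uniformly chosen term and multiply by $|C'|$. Do this for $C'=C-j$ and for $C'=C-j'$, and subtract. The result is an estimator of $\Delta^\tau_S(j,j')$ bounded by $2n/b$. It uses $O(1)$ expected hole draws at depth $d+1$.

Set $M:=1+\frac2b\big(1+\frac{2}{b(1-\mu)}\big)$. In the procedures below, every hole draw for $H_\tau$ is made by a recursive call to **Hole**$(\tau,\cdot)$.

**Hole**
*Input:* $t$, $S=(R,C)$  *Output:* a draw from $x_S$ for $H_t$

```
1) If S has depth at least D, use Lemma 3.4 and return
2) Choose any j₀ in C
3) Repeat
4)    Choose j uniformly from C
5)    Flip a (ρ^t_S(j,j₀)/M)-coin, made from Ratio(t,S,j,j₀) by Lemma 3.2
6) Until heads; return j
```

**Ratio**
*Input:* $t,S,j,j'$  *Output:* an estimate of $\rho^t_S(j,j')$

```
1) Choose τ uniformly from [0,1]
2) If τ > t or j = j', return 1
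3) Let U be an estimate of ρ^τ_S(j,j') from Lemma 3.3(a)
4) Return 1 + U · Derivative(τ,S,j,j')
```

**Derivative**
*Input:* $\tau,S,j,j'$  *Output:* an estimate of $\Delta^\tau_S(j,j')$

```
1) If j = j', return 0
2) If S has depth 2D, return the crude estimate
3) Let V be an estimate of ψ_{S'}(j') − ψ_{S'}(j)
4) With probability μ
5)    Draw i from p* and i' from q*
6)    Let V ← V + μ · Derivative(τ,S',i,i')
7) Return V
```

**LEMMA 3.5.** ***Hole** draws exactly from $x_S$ for $H_t$. For each fixed $\lambda>1$, its expected time at depth $d$ is $O(\lambda^d)$, uniformly in $n$, $t$ and the $(\gamma,\theta)$-dense matrix $H$.*

*Proof.* We use downward induction on $d$, for all $t$ at once. For $d\ge D$, apply Lemma 3.4. So let $d<D$. All recursive calls to **Hole** are at depths from $d+1$ to $2D+1\le gn/2$, and they are correct by induction.

By (3.8), **Derivative** has the stated mean. When it starts at depth $d$, its output has absolute value at most

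$$\frac2b\sum_{\ell\ge0}\mu^\ell+\mu^{2D-d}\,\frac{2n}b\le\frac2{b(1-\mu)}+1,$$

because $2D-d>D$ and $n$ is large. By (3.7), **Ratio** is then an estimator of $\rho^t_S(j,j_0)$ bounded by $M$. This ratio is at least $1/L$, so Lemma 3.2 applies. The loop in **Hole** accepts $j$ with probability proportional to $Z(R,C-j)$, and it takes at most $LM$ rounds in expectation. This proves correctness.

Let $T_d(t)$ be the largest expected time over states of depth $d$. **Hole** makes $O(1)$ expected calls to **Ratio**, and such a call recurses only if $\tau\le t$. **Derivative** reaches depth $d+\ell$ with probability at most $\mu^\ell$. There it makes $O(1)$ expected calls to **Hole** at depth $d+\ell+1$, and it does $O(d+\ell)$ expected other work. So for a constant $K$,

$$T_d(t)\le Kd+K\int_0^t\sum_{\ell=1}^{2D+1-d}\mu^\ell\,T_{d+\ell}(\tau)\,d\tau.\tag{3.9}$$

It suffices to treat $\lambda<1/\mu$. Set $K_2:=K\sum_{\ell\ge1}(\lambda\mu)^\ell$. Choose $K_1$ so that $Kd\le K_1\lambda^d$ for all $d$, and so that the time in Lemma 3.4 is at most $K_1\lambda^D$ for all $n$. This is possible because $D$ grows linearly with $n$.

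We claim that $T_d(t)\le K_1\lambda^de^{K_2t}$. This holds for $d\ge D$ by the choice of $K_1$. For $d<D$, the induction hypothesis and (3.9) give

$$T_d(t)\le K_1\lambda^d+K_1\lambda^d\int_0^tK_2e^{K_2\tau}\,d\tau=K_1\lambda^de^{K_2t}.\qquad\square$$

*Proof of Theorem 1.2.* Take $H=A$, $t=1$ and $S=([n]-i,[n])$, which has depth 1. Under $\pi$, the probability that $\sigma(i)=j$ is proportional to $A(i,j)x_S(j)$. So draw $j$ by **Hole**, accept it with probability $A(i,j)$, and repeat on rejection. By the transpose of Lemma 3.1(c), each trial succeeds with probability at least $b$. □

## 4 Estimating the Permanent.

Scaling accounts for all but a bounded factor of the permanent of a dense matrix; see McCullagh [17] and Yi [21]. We show that the logarithm of the remaining factor can be estimated without bias in constant time.

**LEMMA 4.1.** *Fix $\Lambda\ge1$. Let $B$ be doubly stochastic, and suppose $(n/\Lambda)B$ is $(\gamma,\theta)$-dense. Then $\ln(\operatorname{per}(B)\,n^n/n!)$ has an estimator with second moment $O(1)$ and expected time $O(1)$. The constants depend only on $\gamma$, $\theta$ and $\Lambda$.*

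Two lemmas prepare the proof. Decrease $\theta$ if necessary so that $\theta\le1/\Lambda$. Let $J$ have all entries $1/n$, and for $\tau\in[0,1]$ put

$$G:=(1-\tau)J+\tau B.$$

Then $G$ is doubly stochastic and $(n/\Lambda)G$ is $(\gamma,\theta)$-dense. Until Lemma 4.1 is proved, $Z$ refers to $G$, and all bounds are uniform in $\tau$. Multiplying a matrix by a scalar changes none of $\rho_S$, $x_S$, $p$, $q$ and $w$, so the procedures of Section 3 are available.

**LEMMA 4.2.** *For each $\omega>0$ there is a constant $\nu\in(0,g/4]$ such that, for large $n$, every ratio of a state of depth at most $\nu n$ is at most $1+\omega$.*

*Proof.* Any two columns of $G$ have at least $2gn$ common positions where both entries are at least $\theta/n$. With $\kappa:=2g\theta$, it follows that $\sum_i(G(i,j')-G(i,j))^+\le1-\kappa$. The same holds for rows.

Let $1+\omega_d$ be the largest ratio at depth $d$. Set $s:=2\nu\Lambda$, with $\nu$ small enough that $s\le\kappa/2$. Consider a column state of depth $d\le2\nu n-1$. Its deleted rows contribute at most $s$ to each column sum.

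Rescale the hole distribution of its child to a vector $Y$ with minimum 1. Then $0\le Y-1\le\omega_{d+1}$. By (2.5),

$$\rho_S(j,j')-1=\frac{\sum_{i\in R}(G(i,j')-G(i,j))Y(i)}{\sum_{i\in R}G(i,j)Y(i)}\le\frac{(1-\kappa)\omega_{d+1}+s}{1-s}.$$

Hence $\omega_d\le(1-\kappa/2)\omega_{d+1}+2s$. Lemma 3.1(b) gives $\omega_{\lfloor2\nu n\rfloor}\le L$. So for $d\le\nu n$,

$$\omega_d\le4s/\kappa+L(1-\kappa/2)^{\nu n-1}.$$

This is at most $\omega$ when $\nu$ is small and $n$ is large. □

For $|R|=|C|$, define $f(R,C):=\operatorname{per}(G)/Z(R,C)$.

**LEMMA 4.3.** *For each $\lambda>1$ there is a constant $\nu\in(0,g/4]$ with the following property. If $|R|=|C|=n-d$ and $1\le d\le\nu n$, then $f(R,C)$ has an estimator with second moment at most $\lambda^{2d}$ and expected time $O(d\lambda^d)$. If $d=1$, then $1/f(R,C)$ has an estimator bounded by a constant, with expected time $O(1)$.*

*Proof.* Take $\nu$ from Lemma 4.2 with $1+\omega=\sqrt\lambda$. Delete one row and one column at a time. This writes $f(R,C)$ as a product of $d$ factors of the form

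$$\frac{Z(R',C')}{Z(R'-i,C'-j)}=\sum_{k\in C'}G(i,k)\,\rho_{(R'-i,C')}(k,j).\tag{4.10}$$

The states here have depth at most $d$, so each factor is at most $\sqrt\lambda$.

To estimate a factor, choose $k$ uniformly from $[n]$. Return 0 if $k\notin C'$. Otherwise return $nG(i,k)$ times the estimate of the ratio from Lemma 3.3(a), using the value 1 for the ratio when $k=j$. This estimator is bounded by $2\Lambda/b$, and by Lemma 3.5 it takes expected time $O(\lambda^d)$.

The average of a sufficiently large constant number of runs has second moment at most $\lambda^2$. Multiplying $d$ independent averages proves the first claim.

When $d=1$, the only factor has $C'=[n]$, so it is at least $1/L$. Lemma 3.2 then proves the second claim. □

*Proof of Lemma 4.1.* Apply Lemma 4.3 with $\lambda=\mu^{-1/2}$, and put $D':=\lfloor\nu n\rfloor$. For a column state $S=(R,C)$ of depth $d\le D'$, define

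$$\Gamma_S(j,j'):=n\big[f(R,C-j)-f(R,C-j')\big],\qquad s(k):=\sum_{i\notin R}G(i,k).$$

Then $ns(k)\le\Lambda d$, and $s(k)$ can be computed in time $O(d)$.

Let $j\ne j'$. Since $p(i)=G(i,j')Z(R-i,C-j-j')/Z(R,C-j)$ and column $j'$ sums to 1,

$$\sum_{i\in R}p(i)f(R-i,C-j-j')=(1-s(j'))\,f(R,C-j).$$

Subtract the corresponding identity for $q$, and use (2.6). With $i\sim p^*$ and $i'\sim q^*$, this gives

$$\Gamma_S(j,j')=ns(j')f(R,C-j)-ns(j)f(R,C-j')+\mu^2\,\mathbb E\big[\Gamma_{S'}(i,i')\big].\tag{4.11}$$

Estimate $\Gamma_S$ in the manner of **Derivative**. Return 0 if $j=j'$. Otherwise estimate the first two terms by Lemma 4.3, and with probability $\mu$ add $\mu$ times a recursive estimate of $\Gamma_{S'}(i,i')$. At depth $D'$, estimate $\Gamma_S$ directly from its definition by Lemma 4.3.

This estimator is unbiased. When it starts at depth 1, Minkowski's inequality bounds its root mean square by

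$$\sum_{d\ge1}\mu^{d-1}\,2\Lambda d\,\lambda^d+\mu^{D'-1}\,2n\,\lambda^{D'}=O(1).$$

Its expected time is $\sum_d\mu^{d-1}O(d\lambda^d)=O(1)$.

Now let $F:=B-J$ and $f_{ij}:=f([n]-i,[n]-j)$. Each row of $F$ sums to zero, so

$$\frac d{d\tau}\ln\operatorname{per}(G)=\sum_{i,j}F(i,j)\Big(\frac1{f_{ij}}-\frac1{f_{i1}}\Big)=\frac1{n^2}\sum_{i,j}nF(i,j)\,\frac{\Gamma_{([n]-i,[n])}(1,j)}{f_{ij}\,f_{i1}}.\tag{4.12}$$

Since $\operatorname{per}(J)=n!/n^n$, the integral of (4.12) over $[0,1]$ is the quantity we want.

Choose $\tau$, $i$ and $j$ uniformly. Multiply $nF(i,j)$ by independent estimates of $\Gamma_{([n]-i,[n])}(1,j)$, $1/f_{ij}$ and $1/f_{i1}$. We have $|nF(i,j)|\le\Lambda$, and the last two estimates are bounded by constants. So the product has the required mean, second moment and expected time. □

*Proof of Theorem 1.1(b).* Let $\eta:=n^{-2}\min\{\delta,n^{-2}\}$, and find $u$ and $v$ as in Lemma 7.1. If $\delta\ge n^{-2}$, repeat the $O(n^2)$ attempt of Lemma 7.1(b) until it succeeds. Otherwise use Lemma 7.1(a), which takes time $O(n^2\log(n/\delta))=O(\delta^{-2})$.

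Next round to an exactly doubly stochastic matrix, following the idea of [1]. Put $B_0(i,j):=u(i)A(i,j)v(j)/(1+2\eta)$. Let $a(i)$ and $a'(j)$ be the amounts by which its row and column sums fall short of 1. These lie in $[\eta/(1+2\eta),\,3\eta/(1+2\eta)]$, and the two families have the same total. So

$$B(i,j):=B_0(i,j)+\frac{a(i)a'(j)}{\sum_ka(k)}$$

is doubly stochastic, and $0\le B(i,j)-B_0(i,j)\le9\eta/n$.

Let $\Lambda:=2\Lambda_0$. For every $P$ on the segment from $B_0$ to $B$, the matrix $(n/\Lambda)P$ is $(\gamma,\theta/\Lambda^2)$-dense. By Lemma 3.1(a), each submatrix of $P$ of order $n-1$ has permanent $O(\operatorname{per}(P))$. Differentiating along the segment gives, for large $n$,

$$0\le\ln\operatorname{per}(B)-\ln\operatorname{per}(B_0)=O(n\eta)\le\delta/4.$$

Also $\operatorname{per}(A)=\operatorname{per}(B_0)(1+2\eta)^n/\prod_iu(i)v(i)$. Since $e^{\delta/2}\le1+\delta$, it suffices to estimate $\ln\operatorname{per}(B)$ within $\delta/4$.

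By Chebyshev's inequality, the average of a batch of $O(\delta^{-2})$ runs of Lemma 4.1 gives this accuracy with probability at least $7/8$. Stop a batch, and record an arbitrary value, if it uses eight times the bound on its expected time. Each batch then takes time $O(\delta^{-2})$ and succeeds with probability at least $3/4$. The median of $O(\log\epsilon^{-1})$ batches succeeds with probability at least $1-\epsilon$.

For a suitable $T_0=O(n^2+\delta^{-2}\log\epsilon^{-1})$, the total time is at most $T_0$ times the number of scaling attempts. Each attempt succeeds with probability at least $1/2$, which gives (1.3). □

## 5 A Lower Bound.

The sampler reads only $O(n)$ entries in expectation. We now show that approximating the permanent requires a constant fraction of all the entries.

*Proof of Theorem 1.1(c).* Take $\theta=1$. Fill $\lceil\gamma n\rceil$ cyclic diagonals with ones. Let each of the other $N=\Theta(n^2)$ entries be 1 independently with probability $z$. Every outcome $A$ is $\gamma$-dense. Put $Y:=\ln\operatorname{per}(A)$.

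Changing entry $(i,j)$ from 0 to 1 adds $Z([n]-i,[n]-j)$ to the permanent. By Lemma 3.1(a), this amount is at most $(L/n)\operatorname{per}(A)$. By Lemma 3.1(b) and expansion along row $i$, it is at least $\operatorname{per}(A)/(Ln)$. So the change in $Y$ lies in $[1/(2Ln),\,L/n]$.

The Efron–Stein inequality now gives $\operatorname{Var}(Y)\le L^2$ for every $z$. Hence $|Y-\mathbb EY|\le10L$ with probability at least $.99$.

Under the monotone coupling, raising $z$ from $1/2$ to $1/2+K/n$ raises $\mathbb EY$ by at least $NK/(2Ln^2)$. Choose the constant $K$ so that this exceeds $20L+2$. An algorithm as in the theorem then identifies which of the two values of $z$ was used, with probability at least $.74$ in each case.

The relative entropy between its two distributions of transcripts is therefore at least a positive constant. By the chain rule, this relative entropy is at most $O(K^2/n^2)$ times the expected number of entries read when $z=1/2$. That number must be $\Omega(n^2)$. □

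## 6 Conclusions.

For fixed $\gamma>1/2$ and $\theta>0$, a $(\gamma,\theta)$-dense matrix admits perfect sampling in $O(n)$ expected time. Its permanent can be approximated in $O(n^2+\delta^{-2}\log\epsilon^{-1})$ expected time. Compared with (1.2), the first term drops to $n^2$ and the coefficient of $\delta^{-2}\log\epsilon^{-1}$ drops to a constant.

The constants are large. The factor $e^{K_2}$ in Lemma 3.5 grows very quickly as $\gamma$ approaches $1/2$, so we make no claim of practical speed. The results also do not cover $\gamma=1/2$, where two lines need not share a heavy position. A version with polynomial dependence on $1/(2\gamma-1)$ would be a natural next step.

## References

[1] J. Altschuler, J. Weed, and P. Rigollet, *Near-linear time approximation algorithms for optimal transport via Sinkhorn iteration*, Advances in Neural Information Processing Systems 30, 2017.

[2] K. Anand and M. Jerrum, *Perfect sampling in infinite spin systems via strong spatial mixing*, SIAM J. Comput., 51 (2022).

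[3] A. Barvinok, *Computing the permanent of (some) complex matrices*, Found. Comput. Math., 16 (2016).

[4] A. Z. Broder, *How hard is it to marry at random? (On the approximation of the permanent)*, Proc. 18th ACM Sympos. on Theory of Computing, 1986, pp. 50–58.

[5] X. Chen, H. Guo, E. Vigoda, and X. Yang, *An $\widetilde O(n^3)$-time FPRAS for the permanent*, arXiv:2609.20717, 2026.

[6] E. Cohen and M. Roghani, *Optimal LCA and sublinear estimation for bipartite matching in $\Delta^{O(1/\varepsilon)}$ queries*, arXiv:2611.06024, 2026.

[7] *Exact local sampling from coupling independence*, preprint, arXiv:2612.31093, 2026.

[8] J. A. Fill and M. Huber, *The randomness recycler: a new technique for perfect sampling*, Proc. 41st IEEE Sympos. on Foundations of Computer Science, 2000.

[9] A. Göbel, J. Liu, P. Manurangsi, and M. Pappik, *Perfect sampling from rapidly mixing Markov chains*, arXiv:2410.00882, 2024.

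[10] K. He, *Phase transition of the Sinkhorn-Knopp algorithm*, arXiv:2507.09711, 2025.

[11] K. He, G. Qiu, and X. Sun, *Sampling permutations satisfying constraints within the lopsided local lemma regime*, arXiv:2411.02750, 2024.

[12] M. Huber, *Nearly optimal Bernoulli factories for linear functions*, Combin. Probab. Comput., 25 (2016), pp. 577–591.

[13] M. Huber and J. Law, *Fast approximation of the permanent for very dense problems*, Proc. 19th ACM-SIAM Sympos. on Discrete Algorithms, 2008, pp. 681–689.

[14] M. Jerrum and A. Sinclair, *Approximating the permanent*, SIAM J. Comput., 18 (1989), pp. 1149–1178.

[15] M. Jerrum, A. Sinclair, and E. Vigoda, *A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries*, J. ACM, 51 (2004), pp. 671–697.

[16] R. Johnson and T. Zhang, *Accelerating stochastic gradient descent using predictive variance reduction*, Advances in Neural Information Processing Systems 26, 2013.

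[17] P. McCullagh, *An asymptotic approximation for the permanent of a doubly stochastic matrix*, arXiv:1205.5723, 2012.

[18] Ş. Nacu and Y. Peres, *Fast simulation of new coins from old*, Ann. Appl. Probab., 15 (2005), pp. 93–115.

[19] R. Sinkhorn and P. Knopp, *Concerning nonnegative matrices and doubly stochastic matrices*, Pacific J. Math., 21 (1967), pp. 343–348.

[20] L. G. Valiant, *The complexity of computing the permanent*, Theoret. Comput. Sci., 8 (1979), pp. 189–201.

[21] Z. Yi, *Diffuse Gaussian truncation for deterministic approximate counting*, arXiv:2609.04079, 2026.

## 7 Appendix

This appendix proves the scaling lemma. Bounded scaling factors and fast convergence of Sinkhorn's method for dense matrices are known [10, 13]. We reprove them in the form needed for part (b), which removes a logarithm by variance reduction in the style of [16].

**LEMMA 7.1.** *There is a constant $\Lambda_0=\Lambda_0(\gamma,\theta)\ge1$ with the following property. For every $(\gamma,\theta)$-dense $A$ and $\eta\in(0,1/10]$, there are positive vectors $u$ and $v$ such that the matrix $(u(i)A(i,j)v(j))$ has all line sums in $[1-\eta,1+\eta]$, and $1/\Lambda_0\le nu(i)v(j)\le\Lambda_0$ for all $i,j$.*

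*(a) Such vectors can be found deterministically in time $O(n^2\log\eta^{-1})$.*

*(b) For $\eta=n^{-4}$, a randomized attempt of time $O(n^2)$ finds them with probability at least $1/2$. Success can be checked in time $O(n^2)$.*

*Proof.* By Lemma 3.1(a), each positive entry of $A$ belongs to a permutation of positive weight. The Sinkhorn–Knopp Theorem [19] states that such a matrix has an *exact pair*: positive vectors $u^*,v^*$ for which $B^*=(u^*(i)A(i,j)v^*(j))$ is doubly stochastic.

**Size of an exact pair.** Let $k=\lceil(1+g)n/2\rceil$. Let $\bar u$ and $\bar v$ be the $k$th smallest entries of $u^*$ and $v^*$. Every $k$ by $k$ submatrix of $B^*$ has total at least $2k-n\ge gn$. Applying this to the rows and columns with the smallest factors gives $n\bar u\bar v\ge g$.

At least $(1-g)n/2$ columns have $v^*(j)\ge\bar v$. In any row, at least $gn/2$ of them are heavy. Hence $u^*(i)\le2/(g\theta n\bar v)$, and likewise $v^*(j)\le2/(g\theta n\bar u)$. Therefore

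$$nu^*(i)v^*(j)\le\Lambda_*:=4/(g^3\theta^2).$$

Since $u^*(i)\ge1/(n\max v^*)$ and $v^*(j)\ge1/(n\max u^*)$, we also get $nu^*(i)v^*(j)\ge1/\Lambda_*$. Set $\Lambda_0:=2\Lambda_*$.

Call two positive vectors, or two pairs of them, *$\xi$-close* if the logarithms of corresponding entries differ by at most $\xi$. Any pair that is $(\eta/4)$-close to an exact pair satisfies the lemma.

**Part (a).** A *step* sets $u(i)\leftarrow1/(Av)(i)$. Such steps alternate with the transposed steps for $v$. Let $z=v/v^*$ entrywise, and call $r=\ln(\max z/\min z)$ the *spread* of $v$. The spread of $u$ is defined in the same way.

After a step, $u^*/u=B^*z$. So the entries of $u^*/u$ lie between $\min z$ and $\max z$. Rescaling the exact pair so that $\min z=1$ shows that $(u,v)$ is $r$-close to an exact pair.

For any two parallel lines of $B^*$, the entrywise minimum sums to at least $\kappa:=2g\theta/\Lambda_*$. So the spread $r'$ of $u$ satisfies

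$$e^{r'}-1\le(1-\kappa)(e^r-1).\tag{7.13}$$

The all-ones vector has $e^r\le\Lambda_*^2$. Starting there, $O(\log\eta^{-1})$ steps suffice, and each takes time $O(n^2)$.

**Part (b).** A constant number of steps gives a pair that is $(\kappa/8)$-close to an exact pair. We describe a round of time $O(n^2)$ that improves $\xi$-closeness to $\xi n^{-1/4}$-closeness, for any $\xi\le\kappa/8$, with probability $1-o(1)$. Seventeen rounds then suffice.

Let $(u_0,v_0)$ be $\xi$-close to $(u^*,v^*)$. Compute $Av_0$ and $A^Tu_0$ exactly. Then run $\Theta(\log n)$ steps from this pair, replacing $(Av)(i)$ by

$$(Av_0)(i)+\frac nm\sum_{\ell=1}^mA(i,j_\ell)\big(v(j_\ell)-v_0(j_\ell)\big).\tag{7.14}$$

Here $m=\lceil n^{3/4}\rceil$, and the $j_\ell$ are fresh uniform columns. Treat the transposed steps in the same way. Abandon the attempt if an estimate is not positive. The round takes time $O(n^2+n^{7/4}\log n)=O(n^2)$.

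Put $\zeta:=\xi n^{-1/3}$, and suppose that the current $v$ is $2\xi$-close to $v^*$. Then

$$nu^*(i)\,|v(j)-v_0(j)|=O(\xi),\qquad u^*(i)(Av)(i)\in[e^{-2\xi},e^{2\xi}].$$

The estimate (7.14) is unbiased. So by Hoeffding's inequality and a union bound over $i$, the computed $u$ is $\zeta$-close to the result of an exact step, except with probability $\exp(-\Omega(n^{1/12}))$.

An exact step preserves closeness to $(u^*,v^*)$, so each successful computed step worsens it by at most $\zeta$. Since $\zeta\log n=o(\xi)$, induction shows that with probability $1-o(1)$ all steps succeed and all iterates remain $2\xi$-close.

On this event every spread is at most $4\xi\le\kappa/2$. Using $e^r-1\le r(1+r)$ in (7.13), the computed spreads satisfy

$$r'\le(1-\kappa/2)r+2\zeta.$$

After a sufficiently large multiple of $\log n$ steps, the spread is at most $5\zeta/\kappa$. One further step gives a pair that is $(5/\kappa+1)\zeta$-close to an exact pair. For large $n$ this is at most $\xi n^{-1/4}$, as required.

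Finally, the line sums and the products $nu(i)v(j)$ can all be checked in time $O(n^2)$. □
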